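# The Exact Second-Order Capacity Region of Wireless Access Networks with Finite-State Markov Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order network optimization describes each client by the mean and the temporal variance of its deliveries. The known inner bound on the resulting capacity region for ON-OFF channels excludes the boundary of the set of feasible means. We determine the region at every mean vector, for any network whose access point observes a finite irreducible Markov channel, has finitely many actions, and observes finite-valued random deliveries. We do so by characterizing, through one family of linear inequalities, all laws to which the normalized delivery process can converge together with its second moments. The region reduces to a semidefinite program at relative interior means, and at all means if policies must be asymptotically unbiased. It has a closed form involving Shepp's constant 0.8399… in the relative interior of a facet, provided that the set of feasible means is full-dimensional or the mean determines the noise covariance. For ON-OFF channels, the known outer bound can be far from tight on the boundary.

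## I. Introduction

The first-order theory of wireless scheduling gives one description of the feasible throughputs for a wide range of channels. The second-order theory is less complete. Guo, Nakhleh, Hou, Kompella, and Kam [1] introduced the second-order capacity region in order to optimize age-of-information (AoI) and timely-throughput. For Markov ON-OFF channels, they proved an outer bound and attained it, for positive target variances, when no proper subset of clients uses its full capacity. Wang and Hou obtained similar bounds for unreliable links [2], and an inner bound for heterogeneous parallel channels [3]. All three inner bounds require strict inequalities on the means. What happens when a constraint on the means is tight?

This question matters beyond degenerate cases. When the set of feasible means is full-dimensional, as is typical with heterogeneous channels or rates, every Pareto-efficient mean lies on its boundary. The difficulty is that corrections there are one-sided. A scheduler can take service away from a saturated group of clients, but it cannot give that service back. With unreliable links, it may also influence the covariance of the noise.

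We account for both effects and obtain matching outer and inner bounds at every mean vector (Theorems 1 and 2). Our model has finitely many channel states, actions, and outcomes, and it contains the delivery models of [1]–[3]. We then derive closed forms for interior means, for unbiased policies, and, under either of two conditions, for facets (Theorems 3 and 4).

For the ON-OFF model, let $v^2$ be the temporal variance of the total service. The variance constraint in [1] is $\sum_n\sigma_n\ge v$. Suppose that exactly one nonempty proper subset of clients is saturated. Let $s_1,s_2$ be the sums of $\sigma_n$ over this subset and over its complement. Let $b_1,b_2$ be the temporal variances of the service that the two groups receive when the subset has strict priority. Theorem 5 shows that the exact constraints are $s_i^2\ge\alpha^2b_i$ and

$$\sqrt{s_1^2-\alpha^2b_1}+\sqrt{s_2^2-\alpha^2b_2}\ \ge\ \sqrt{1-\alpha^2}\;v,\qquad \alpha=0.8399\ldots \tag{1}$$

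Two limitations should be noted. For unrestricted policies outside the cases just listed, our characterization is an infinite-dimensional linear program rather than a closed form. Also, our results concern the capacity region itself. We make no claim about the accuracy of the AoI approximations in [1].

Section II presents the model. Section III describes the network near a given mean. Sections IV and V prove the outer and inner bounds. Section VI gives closed forms and examples. Section VII reviews related studies, and Section VIII concludes.

## II. System Model and the Second-Order Capacity Region

An access point (AP) serves clients $\mathcal N=\{1,\dots,N\}$ in slots $t=1,2,\dots$. The channel state $C(t)$, $t\ge0$, is an irreducible Markov chain on a finite set, with transition matrix $P$ and stationary law $\rho$. The AP has no influence on it.

In slot $t$, the AP observes $C(t)=c$ and chooses an action $a(t)=a$ from a finite nonempty set that may depend on $c$. It then observes a delivery vector $Z(t)\in\mathbb R^N$, drawn afresh from a finitely supported law that depends only on $(c,a)$. This law has mean $r(c,a)$ and covariance $V(c,a)$. The AP knows all these laws. A *policy* is any causal, possibly randomized, way of choosing actions. The history $H^t$ up to the end of slot $t$ includes the AP's private randomness.

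For a target mean $\mu$, let $Y(T)=\sum_{t=1}^TZ(t)-T\mu$. We use the definition of [1].

**Definition 1.** The set $\mathcal R(\mu)$ consists of the vectors $(\sigma_n^2)$ for which some policy achieves $Y(T)/T\to0$ almost surely and $\lim_T E[Y_n(T)^2]/T\le\sigma_n^2$ for all $n$. The *second-order capacity region* is the set of pairs $(\mu,\sigma^2)$ with $\sigma^2\in\mathcal R(\mu)$.

Deviations are measured from $T\mu$, so a bias of order $\sqrt T$ is allowed and is charged to $\sigma_n^2$. We call a policy *unbiased* if $E[Y(T)]=o(\sqrt T)$, and write $\mathcal R^{\rm u}(\mu)$ for the part of $\mathcal R(\mu)$ attained by unbiased policies. A policy in Definition 1 that obeys a centered central limit theorem, as the policy of [1] does, is unbiased.

## III. The Second-Order Model of an Operating Point

### A. Corrections and Covariances

A *rule* is an array $x(c,a)\ge0$ with $\sum_ax(c,a)=\rho(c)$. To follow it, the AP chooses $a$ in state $c$ with probability $x(c,a)/\rho(c)$. Let $r(x)=\sum_{c,a}x(c,a)r(c,a)$. The means of all rules form a polytope $\Lambda$.

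Fix $\mu\in\Lambda$, and let $\mathcal X_\mu$ be the polytope of rules with mean $\mu$. Define

$$\mathcal K=\{\lambda(\mu'-\mu):\lambda\ge0,\ \mu'\in\Lambda\},\qquad \mathcal L=\mathcal K\cap(-\mathcal K).$$

The polyhedral cone $\mathcal K$ consists of the possible corrections, and the subspace $\mathcal L$ of the reversible ones. Since $\Lambda$ is a polytope, there is $\eta>0$ such that

$$\mu+z\in\Lambda\quad\text{whenever } z\in\mathcal K \text{ and } |z|\le\eta. \tag{2}$$

Fix $x^0\in\mathcal X_\mu$ and put $\bar r(c)=\sum_ax^0(c,a)r(c,a)/\rho(c)$. Let $\Gamma=\lim_TT^{-1}\mathrm{Cov}\big(\sum_{t\le T}\bar r(C(t))\big)$. The available noise covariances are

$$\mathcal G=\{G(x):x\in\mathcal X_\mu\},\qquad G(x)=\Gamma+\sum_{c,a}x(c,a)V(c,a).$$

### B. Admissible Laws

A function $f:\mathbb R^N\to\mathbb R$ is *monotone* if $f(y+z)\ge f(y)$ for all $z\in\mathcal K$. A *test function* is a monotone $C^3$ function whose derivatives of orders one to three are bounded. We write $\|f\|$ for the largest of these bounds, and set

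$$\mathcal Af(y)=\min_{G\in\mathcal G}\mathrm{tr}\big(G\nabla^2f(y)\big)-y\cdot\nabla f(y).$$

Both $f$ and $\mathcal Af$ are invariant under translations by $\mathcal L$. We abbreviate $\int f\,d\pi$ to $\pi(f)$.

**Definition 2.** A law $\pi$ on $\mathbb R^N$ is *admissible* if it has finite second moments and

$$\pi(\mathcal Af)\le0\quad\text{for every test function } f. \tag{3}$$

The function $\mathcal Af$ is continuous and has linear growth. Hence $\pi(\mathcal Af)$ is continuous under weak convergence of laws with bounded second moments.

### C. Two Estimates

Constants in $O(\cdot)$ depend only on the network and on $\mu$, and in Section V also on the target law. We write $\|\cdot\|_p$ for the $L^p$ norm. By Burkholder's inequality, a sum of $\ell$ bounded martingale differences has $L^4$ norm $O(\sqrt\ell)$, also conditionally on the past.

For an interval $(t,t+\ell]$, let $\hat x(c,a)$ be the expected fraction of its slots with state $c$ and action $a$, given $H^t$. Irreducibility gives $\sum_{i=1}^\ell P^i(c,c')=\ell\rho(c')+O(1)$. Thus, under any policy,

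$$\sum_a\hat x(c,a)=\rho(c)+O(1/\ell),\qquad r(\hat x)=\mu+\frac{E[Y(t+\ell)-Y(t)\mid H^t]}{\ell}. \tag{4}$$

**Lemma 1.**

(a) Under any policy, $Y(T)=M(T)+K(T)+O(1)$, where $M$ is a martingale with bounded increments and $K$ has increments in $\mathcal K$. While the AP follows a rule in $\mathcal X_\mu$, the increments of $K$ lie in $\mathcal L$.

(b) Given $H^t$, the covariance of $M(t+\ell)-M(t)$ is $\ell G(\hat x)+O(1)$.

(c) Suppose that the AP follows an $H^t$-measurable rule $x$ on $(t,t+\ell]$. Then $\hat x=x+O(1/\ell)$. Moreover, $Y(t+\ell)-Y(t)-\ell(r(x)-\mu)$ is a sum of $\ell$ uniformly bounded martingale differences plus $O(1)$.

*Proof.* The Poisson equation $g-Pg=\bar r-\mu$ has a solution $g$ that depends linearly on its right side. Let $M$ and $K$ start at zero and have increments

$$\Delta M(t)=\big[Z(t)-r(C(t),a(t))\big]+\big[g(C(t))-Pg(C(t-1))\big],$$

$$\Delta K(t)=r(C(t),a(t))-\bar r(C(t)).$$

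Telescoping gives $Y(T)=M(T)+K(T)+Pg(C(0))-Pg(C(T))$.

Changing $x^0$ so that it always chooses $a$ in state $c$ changes its mean by $\rho(c)(r(c,a)-\bar r(c))$. Hence $r(c,a)-\bar r(c)\in\mathcal K$. For $x\in\mathcal X_\mu$, the vectors $x(c,a)(r(c,a)-\bar r(c))$ lie in $\mathcal K$ and sum to zero, so each lies in $\mathcal L$. This proves (a).

The first bracket in $\Delta M(t)$ is centered given $H^{t-1},C(t),a(t)$, so the two brackets are uncorrelated. Over the interval, the first contributes covariance $\ell\sum\hat x(c,a)V(c,a)$. The second contributes $\ell\sum_c\rho(c)\mathrm{Cov}(g(C(1))\mid C(0)=c)+O(1)$. This equals $\ell\Gamma+O(1)$, because the partial sums of the second bracket and of $\bar r(C(t))-\mu$ differ by $O(1)$. This proves (b).

The first claim in (c) follows from (4). For the second, repeat the construction with $x$ and $r(x)$ in place of $x^0$ and $\mu$. The increments of $K$ are then martingale differences too. ∎

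We divide time into *frames*. Frame $k\ge1$ is the interval $(t_k,t_{k+1}]$, where $t_k=k^4$. Its length is $\ell_k\sim4k^3$, and $\hat x_k$ denotes its array $\hat x$. Put $h_k=\ell_k/t_{k+1}\sim4/k$, so that $\sqrt{1-h_k}=k^2/(k+1)^2$.

**Lemma 2.** Let $f$ be a test function, let $y$ be $H^{t_k}$-measurable, and put $y^+=(k^2y+Y(t_{k+1})-Y(t_k))/(k+1)^2$. Under any policy,

$$E[f(y^+)\mid H^{t_k}]\ge f(y)+\frac{h_k}2\Big[\mathrm{tr}\big(G(\hat x_k)\nabla^2f(y)\big)-y\cdot\nabla f(y)\Big]-O\Big(\frac{\|f\|(1+|y|^2)}{k^{3/2}}\Big).$$

If the AP follows a rule $x\in\mathcal X_\mu$ in the frame, then equality holds up to an error of the same order, with $G(x)$ in place of $G(\hat x_k)$.

*Proof.* Let $y'=\sqrt{1-h_k}\,y$ and $\Delta=(M(t_{k+1})-M(t_k))/(k+1)^2$. Lemma 1(a) and monotonicity give

$$f(y^+)\ge f(y'+\Delta)-O(\|f\|k^{-2}).$$

Under a rule in $\mathcal X_\mu$, this is an equality up to the error term. Conditionally, $\Delta$ has mean zero, covariance $h_kG(\hat x_k)+O(k^{-4})$, and third absolute moment $O(k^{-3/2})$. Expand $f$ to second order at $y'$, and then substitute

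$$f(y')=f(y)-\tfrac{h_k}2\,y\cdot\nabla f(y)+O\big(\|f\|(1+|y|^2)k^{-2}\big)$$

and $\nabla^2f(y')=\nabla^2f(y)+O(\|f\||y|/k)$. For the last claim, use also Lemma 1(c). ∎

## IV. An Outer Bound for Every Mean Vector

We first show that (3) constrains every policy, including those whose normalized deviation does not converge.

**Theorem 1.** Suppose that a policy achieves $\limsup_TE[Y_n(T)^2]/T\le\sigma_n^2<\infty$ for all $n$. Then $\mu\in\Lambda$, and some admissible law $\pi$ satisfies $\pi(y_n^2)\le\sigma_n^2$ for all $n$. If $Y(T)/\sqrt T$ also converges in distribution, then its limit is admissible.

*Proof.* Apply (4) to the interval $(0,T]$. Since $E[Y(T)]/T\to0$, every limit point of $E[\hat x]$ is a rule with mean $\mu$. Hence $\mu\in\Lambda$.

Next apply (4) to frame $k$. It gives $E|r(\hat x_k)-\mu|\to0$, because $E|Y(t_k)|$ grows at most like $k^2$ whereas $\ell_k\sim4k^3$. The arrays $\hat x_k$ lie in a compact set, and their violation of the constraints defining $\mathcal X_\mu$ tends to zero in probability. Therefore $E[\mathrm{dist}(\hat x_k,\mathcal X_\mu)]\to0$.

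Let $y_k=Y(t_k)/k^2$. These vectors have bounded second moments. For each test function $f$, Lemma 2 gives

$$E[f(y_{k+1})]-E[f(y_k)]\ge\tfrac{h_k}2E[\mathcal Af(y_k)]-o(h_k).$$

Let $\pi_m$ be the average of the laws of $y_1,\dots,y_m$ with weights proportional to $h_k$. Sum the last inequality over $k\le m$. The left side stays bounded while $\sum_kh_k$ diverges, so $\limsup_m\pi_m(\mathcal Af)\le0$.

We also have $\limsup_m\pi_m(y_n^2)\le\sigma_n^2$. Thus $(\pi_m)$ has a weak limit point $\pi$. It is admissible, and Fatou's lemma gives $\pi(y_n^2)\le\sigma_n^2$. If $Y(T)/\sqrt T$ converges in distribution, then $\pi$ is its limit. ∎

## V. Scheduling Policy with a Matching Inner Bound

We now show that (3) is the only constraint.

**Theorem 2.** Let $\mu\in\Lambda$ and let $\pi$ be admissible. There is a policy under which $Y(T)/T\to0$ almost surely, and $Y(T)/\sqrt T$ converges to $\pi$ in distribution and in its first and second moments. Consequently,

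$$\mathcal R(\mu)=\{\sigma^2:\ \text{some admissible }\pi\text{ has }\pi(y_n^2)\le\sigma_n^2\text{ for all }n\}. \tag{5}$$

The theorem needs no slack in the constraints on $\mu$ and no positivity of $\sigma_n$. It also shows that admissibility does not depend on the choice of $x^0$. Since (3) is linear in $\pi$ and passes to weak limits with bounded second moments, each set $\mathcal R(\mu)$ is convex and closed.

Our policy keeps a random target with law $\pi$. Between updates of the target, it uses only rules with mean $\mu$. At each update, it computes a correction in $\mathcal K$ that restores the law $\pi$. We first show that such a correction exists.

An *epoch* consists of frames $i,\dots,j-1$, where $i<j\le2i$. Its *input* is an $H^{t_i}$-measurable vector $U$ with law $\pi$. A *plan* selects a rule in $\mathcal X_\mu$ at the start of each frame, using $U$, the deliveries since $t_i$, and fresh randomness. Put

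$$y_k=\frac{i^2U+Y(t_k)-Y(t_i)}{k^2},\qquad i\le k\le j.$$

The interval $(t_i,T]$ meets $O(\sqrt{T-t_i})$ frames. By Lemma 1(c), every plan therefore satisfies

$$\|Y(T)-Y(t_i)\|_4=O\big(\sqrt{T-t_i}\big),\qquad t_i\le T\le t_j. \tag{6}$$

**Lemma 3.** There is a sequence $\epsilon(j)\to0$ with the following property. For every epoch and input, there is a plan after which the AP can generate, from $y_j$ and fresh randomness, vectors $U'$ and $\kappa$ such that

$$U'\sim\pi,\qquad\kappa\in\mathcal K,\qquad|\kappa|\le\eta j,\qquad\|U'-y_j-\kappa\|_2\le\epsilon(j).$$

*Proof.* Let $\mathcal F$ be the set of monotone 1-Lipschitz functions that vanish at $0$.

*Step 1: one function at a time.* We show that for each $f\in\mathcal F$ some plan achieves

$$E[f(y_j)]\le\pi(f)+O(i^{-1/6}). \tag{7}$$

Fix a channel state $c_0$. Let $\Delta_{k,x}$ have the law of the increment of $Y$ over $\ell_k$ slots under rule $x$, starting from $c_0$. Define

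$$\mathcal T_{k,x}f(y)=E\Big[f\Big(\frac{k^2y+\Delta_{k,x}}{(k+1)^2}\Big)\Big],\qquad f_j=f,\qquad f_k=\min_x\mathcal T_{k,x}f_{k+1},$$

where the minimum is over the vertices of $\mathcal X_\mu$. Each $f_k$ is monotone and 1-Lipschitz. In frame $k$, the plan uses a vertex that attains the minimum at $y_k$.

If a frame starts from a state other than $c_0$, shift the summation interval to begin at the first visit to $c_0$, keeping the same rule. The expected shift is $O(1)$, so the increment of $Y$ can be coupled to $\Delta_{k,x}$ at expected distance $O(1)$. Hence $E[f_{k+1}(y_{k+1})]\le E[f_k(y_k)]+O(k^{-2})$, and so

$$E[f(y_j)]\le\pi(f_i)+O(1/i).$$

To bound $\pi(f_i)$, let $\xi$ be a standard Gaussian vector. Put $\zeta_k=i^{11/6}/k^2$ and $\bar f_k(y)=E[f_k(y+\zeta_k\xi)]$. Since $i^{-1/6}/4\le\zeta_k\le i^{-1/6}$, each $\bar f_k$ is a test function with

$$\|\bar f_k\|=O(i^{1/3}),\qquad\sup|\bar f_k-f_k|=O(i^{-1/6}).$$

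The product $k^2\zeta_k$ is constant, and an average of minima is at most the minimum of the averages. Together with Lemma 2, these facts give

$$\bar f_k(y)\le\min_x\mathcal T_{k,x}\bar f_{k+1}(y)\le\bar f_{k+1}(y)+\tfrac{h_k}2\mathcal A\bar f_{k+1}(y)+O\big((1+|y|^2)\,i^{-7/6}\big).$$

Integrate against $\pi$, apply (3), and sum over the at most $i$ frames. This yields $\pi(f_i)\le\pi(f)+O(i^{-1/6})$, which proves (7).

*Step 2: all functions at once.* Plans can be mixed by an initial coin toss, so the possible laws $\nu$ of $y_j$ form a convex set. The set $\mathcal F$ is convex, and it is compact under locally uniform convergence. The payoff $\nu(f)-\pi(f)$ is affine in each argument and, by dominated convergence, continuous in $f$. Under these conditions, Fan's minimax theorem [4] gives $\inf_\nu\max_f=\max_f\inf_\nu$. By (7), a single plan therefore achieves

$$\max_{f\in\mathcal F}\,[\nu(f)-\pi(f)]=O(i^{-1/6}). \tag{8}$$

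*Step 3: coupling.* Consider the continuous nonnegative cost $\delta(y,y')=\mathrm{dist}(y'-y,\mathcal K)$. By Kantorovich duality [5, Theorem 5.10], the least expected cost of a coupling of $\nu$ and $\pi$ is attained. It equals $\sup[\nu(g_1)-\pi(g_2)]$ over bounded continuous $g_1,g_2$ with $g_1(y)-g_2(y')\le\delta(y,y')$.

For such a pair, $f(y)=\inf_{y'}[g_2(y')+\delta(y,y')]$ is monotone and 1-Lipschitz, and $g_1\le f\le g_2$. By (8), the least expected cost is thus $O(i^{-1/6})$.

Given $y_j$, the AP draws $U'$ from an optimal coupling. It takes $\kappa$ to be the point of $\mathcal K$ nearest to $U'-y_j$, replaced by $0$ if its norm exceeds $\eta j$. The error $U'-y_j-\kappa$ then tends to zero in probability as $j\to\infty$, uniformly over epochs and inputs. Its norm is at most

$$|U'|+|U|+|Y(t_j)-Y(t_i)|/j^2.$$

The squares of these bounds are uniformly integrable, by (6) and because $U$ and $U'$ have law $\pi$. Hence the error tends to zero uniformly in $L^2$. ∎

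We can now define the policy. Enlarge $\epsilon$ so that $\epsilon(j)\ge j^{-1/2}$ for all $j\ge1$. Epoch $m$ consists of frames $i_m,\dots,i_{m+1}-1$, where

$$i_1=1,\qquad i_{m+1}=i_m+n_m,\qquad n_m=\Big\lceil i_m\min\big\{1,\sqrt{\epsilon(i_m)}\big\}\Big\rceil.$$

This choice ensures that

$$n_m\to\infty,\qquad i_{m+1}/i_m\to1,\qquad i_m^2\,\epsilon(i_m)=o(i_{m+1}^2-i_m^2). \tag{9}$$

The AP acts arbitrarily in slot 1, draws $U_1\sim\pi$, and sets $\kappa_1=0$. In epoch $m$, it proceeds as follows.

1. It draws one frame $J_m$ of the epoch, uniformly and independently of the past.
2. In all other frames, it runs the plan of Lemma 3 with input $U_m$.
3. In frame $J_m$, it follows the least-norm rule with mean $\mu+i_m^2\kappa_m/\ell_{J_m}$. Such a rule exists by (2), since $|\kappa_m|\le\eta i_m$ and $\ell_{J_m}\ge i_m^3$. Meanwhile, it simulates the plan's actions and deliveries on the observed channel states, and feeds the simulated deliveries to the plan.
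4. At the end of the epoch, it generates $(U_{m+1},\kappa_{m+1})$ as in Lemma 3, using the deliveries seen by the plan.

*Proof of Theorem 2.* Jointly with $U_m$, the deliveries seen by the plan have the same law as if the plan had controlled every frame. By induction, Lemma 3 applies in every epoch, and $U_m\sim\pi$ for all $m$.

For $T$ in epoch $m$, let $\hat Y_m(T)$ be the increment of $Y$ since $t_{i_m}$ as seen by the plan. Let $\lambda(T)\in[0,1]$ be the fraction of frame $J_m$ that has elapsed. Apply Lemma 1(c) to both the real and the simulated deliveries in that frame. This gives

$$\big\|Y(T)-Y(t_{i_m})-\hat Y_m(T)-\lambda(T)\,i_m^2\kappa_m\big\|_2=O(i_m^{3/2}). \tag{10}$$

Lemma 3 states that

$$\big\|i_{m+1}^2(U_{m+1}-\kappa_{m+1})-i_m^2U_m-\hat Y_m(t_{i_{m+1}})\big\|_2\le i_{m+1}^2\,\epsilon(i_{m+1}). \tag{11}$$

Define the tracking error $R_m=Y(t_{i_m})-i_m^2(U_m-\kappa_m)$. Equations (10) and (11) give

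$$\|R_{m+1}-R_m\|_2\le i_{m+1}^2\,\epsilon(i_{m+1})+O(i_m^{3/2}).$$

Summing, and using (9) and $\epsilon(j)\ge j^{-1/2}$, we obtain $\|R_m\|_2=o(i_m^2)$.

By (6) and (9), $\|\hat Y_m(T)\|_2=o(i_m^2)$ and $\sqrt T/i_m^2\to1$, uniformly over the epoch. Equation (11) then gives $\|U_m-\kappa_m-U_{m-1}\|_2\to0$. Substituting these estimates into (10) yields

$$\Big\|\frac{Y(T)}{\sqrt T}-\lambda(T)U_m-(1-\lambda(T))U_{m-1}\Big\|_2\to0.$$

The variable $\lambda(T)$ is independent of $(U_{m-1},U_m)$. It lies in $\{0,1\}$ except with probability at most $1/n_m$. Replacing it by $\lfloor\lambda(T)\rfloor$ therefore costs $O(n_m^{-1/2})$ in $L^2$, and the resulting combination of $U_m$ and $U_{m-1}$ has law exactly $\pi$. This proves convergence in distribution and of the first two moments.

In particular, $E|Y(T)|^2/T$ is bounded. Chebyshev's inequality and the Borel–Cantelli lemma give $Y(t_k)/t_k\to0$ almost surely. Since $Y$ has bounded increments and $\ell_k=o(t_k)$, it follows that $Y(T)/T\to0$. Combining the result with Theorem 1 proves (5). ∎

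## VI. Closed Forms and Examples

For a subspace $F$, let $\Pi_F$ be the orthogonal projection onto $F^\perp$. Define

$$\mathcal R_F=\{\sigma^2:\ \exists\,G\in\mathcal G,\ \Sigma\succeq0\text{ with }\Pi_F\Sigma\Pi_F=\Pi_FG\Pi_F\text{ and }\Sigma_{nn}\le\sigma_n^2\ \forall n\}.$$

This set is closed and convex, and membership in it is a semidefinite feasibility problem. For a vector $u$, put $\gamma_u=\min_{G\in\mathcal G}u^\top Gu$. If $F=u^\perp$, then

$$\mathcal R_F=\Big\{\sigma^2:\sum_n|u_n|\sigma_n\ge\sqrt{\gamma_u}\Big\}. \tag{12}$$

Necessity is the Cauchy–Schwarz inequality. For sufficiency, take $\Sigma$ to be a suitable multiple of $zz^\top$, where $z_n=\mathrm{sign}(u_n)\sigma_n$.

### A. Interior Means and Unbiased Policies

**Theorem 3.** For every $\mu\in\Lambda$, we have $\mathcal R^{\rm u}(\mu)=\mathcal R_{\mathcal L}$. If $\mu$ is in the relative interior of $\Lambda$, then also $\mathcal R(\mu)=\mathcal R_{\mathcal L}$.

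*Proof.* Write $\Pi=\Pi_{\mathcal L}$. Take $G$ and $\Sigma$ as in the definition of $\mathcal R_{\mathcal L}$, and let $\pi$ be the centered Gaussian law with covariance $\Sigma$. Test functions satisfy $\nabla^2f=\Pi\nabla^2f\,\Pi$. Gaussian integration by parts thus gives

$$\pi(y\cdot\nabla f)=\pi\big(\mathrm{tr}(\Sigma\nabla^2f)\big)=\pi\big(\mathrm{tr}(G\nabla^2f)\big).$$

Hence $\pi$ is admissible. The policy of Theorem 2 attains it, and is unbiased because $\pi$ is centered.

Conversely, let a policy attain $\sigma^2$. The polyhedral cone $\Pi\mathcal K$ contains no line, so some vector $u$ satisfies $|\Pi z|\le u\cdot z$ on $\mathcal K$. If the policy is unbiased, then

$$E|\Pi K(T)|\le u\cdot E[Y(T)]+O(1)=o(\sqrt T).$$

If $\mu$ is in the relative interior, then $\mathcal K=\mathcal L$ and $\Pi K(T)=0$ under every policy.

In either case, pass to a subsequence along which $(Y(T),M(T))/\sqrt T$ converges in distribution to some $(Y^*,M^*)$, and $E[\hat x]$ for $(0,T]$ converges to some $x\in\mathcal X_\mu$. Then $\Pi Y^*=\Pi M^*$. Lemma 1(b) and the fourth-moment bound give $E[M^*M^{*\top}]=G(x)$. By Fatou's lemma, $\Sigma=E[Y^*Y^{*\top}]$ shows that $\sigma^2\in\mathcal R_{\mathcal L}$. ∎

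### B. Facets

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Shepp's constant [6] is the root $\alpha=0.8399\ldots$ in $(0,1)$ of

$$(1-\alpha^2)\Phi(\alpha)=\alpha\phi(\alpha).$$

The difference of the two sides changes sign on $(0,1)$ and has derivative $-2\alpha\Phi(\alpha)$, so the root is unique.

**Lemma 4.** Let $\mu\in\Lambda$, and suppose that $u\cdot z\le0$ for all $z\in\mathcal K$. Then every admissible law satisfies $\pi((u\cdot y)^2)\ge\alpha^2\gamma_u$.

*Proof.* Assume $\gamma_u>0$. Define $\psi(s)=(1-\alpha^2)\Phi(s)/\phi(s)-s$ for $s\le\alpha$, and $\psi(s)=0$ for $s>\alpha$. Differentiation gives

$$s\psi(s)-\psi'(s)\ge\alpha^2-s^2,\quad\text{with equality for }s\le\alpha. \tag{13}$$

We have $\psi(\alpha)=0$, and hence $\psi'(\alpha)=0$, so $\psi$ is $C^1$. The ratio $\Phi(s)/\phi(s)=\int_0^\infty e^{\tau s-\tau^2/2}d\tau$ is convex and increasing. It follows that $\psi$ is convex and nonnegative, with $-1\le\psi'\le0$.

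Put $s=u\cdot y/\sqrt{\gamma_u}$ and $f^*(y)=-\int_0^s\psi$. This function is monotone. Since $-\psi'\ge0$, we have $\mathcal Af^*=s\psi(s)-\psi'(s)$.

To apply (3), replace $\psi$ by the convolution of $\min\{\psi,L\}$ with a smooth probability density supported on $[-1/L,1/L]$. The new function is nonnegative and nonincreasing, so it yields a test function for which the same formula holds. Dominated convergence as $L\to\infty$ gives $\pi(s\psi-\psi')\le0$. By (13), $\pi(s^2)\ge\alpha^2$. ∎

**Theorem 4.** Let $\mu$ lie in the relative interior of a facet of $\Lambda$, and let $\mathcal E$ be the linear span of $\mathcal K$. Suppose that $\Lambda$ is full-dimensional or that $\mathcal G$ consists of one matrix. Then

$$\mathcal R(\mu)=\alpha^2\,\mathcal R_{\mathcal L}+(1-\alpha^2)\,\mathcal R_{\mathcal E}.$$

In the full-dimensional case, if $u$ is normal to the facet, this is the set $\{\sigma^2:\sum_n|u_n|\sigma_n\ge\alpha\sqrt{\gamma_u}\}$.

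*Proof.* Both sides are closed convex subsets of $\mathbb R_+^N$ that are preserved by increasing coordinates. It thus suffices to compare their minima of $\sum_nw_n\sigma_n^2$ for strictly positive weights $w$.

Let $|y|_w^2=\sum_nw_ny_n^2$. For a subspace $F$, let $A_Fy$ be the point of $y+F$ with least $w$-norm. The map $A_F$ is linear, and we write $|A_Fy|_w^2=y^\top Q_Fy$. Then $Q_F=\Pi_FQ_F\Pi_F\preceq\mathrm{diag}(w)$. Hence the minimum over $\mathcal R_F$ is $\min_G\mathrm{tr}(Q_FG)$, attained by $\Sigma=A_FGA_F^\top$.

On a facet, $\mathcal K=\mathcal L+\mathbb R_+d$. Choose $d$ to be $w$-orthogonal to $\mathcal L$ with $|d|_w=1$, and put $u=-\mathrm{diag}(w)d$. Then $u\perp\mathcal L$, $u\cdot d=-1$, and $Q_{\mathcal L}=Q_{\mathcal E}+uu^\top$. In the full-dimensional case $Q_{\mathcal E}=0$. Under either hypothesis, $\beta=\mathrm{tr}(Q_{\mathcal E}G)$ is therefore the same for all $G\in\mathcal G$. So the minimum over the right side is $\alpha^2\gamma_u+\beta$.

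We first bound the left side from below. Let $\pi$ be admissible, and run the policy of Theorem 2. Since $Q_{\mathcal E}K(T)=0$, Lemma 1 and (4) give $\pi(y^\top Q_{\mathcal E}y)=\beta$. By Lemma 4,

$$\pi(|y|_w^2)\ge\pi(y^\top Q_{\mathcal L}y)\ge\alpha^2\gamma_u+\beta.$$

We next attain this value. Let $G\in\mathcal G$ attain $\gamma_u$, and let $W$ be a Brownian motion with covariance $G$. Define

$$I(t)=\max_{0\le\tau\le t}\big(u\cdot W(\tau)-\alpha\sqrt{\gamma_u\tau}\big),\qquad y(t)=\frac{W(t)+I(t)d}{\sqrt t}.$$

By Brownian scaling, the law $\pi$ of $y(t)$ does not depend on $t>0$. It has finite second moments. For a monotone $C^2$ function $f$ with bounded Hessian, Itô's formula on $[1,2]$ gives

$$0=\frac{\ln2}2\,\pi\big(\mathrm{tr}(G\nabla^2f)-y\cdot\nabla f\big)+E\int_1^2\frac{\nabla f(y(t))\cdot d}{\sqrt t}\,\mathrm dI(t). \tag{14}$$

The last term is nonnegative, so $\pi$ is admissible.

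Suppose that $\gamma_u>0$. Then $s=u\cdot y(t)/\sqrt{\gamma_u}$ never exceeds $\alpha$, and $I$ increases only when $s=\alpha$, where $\nabla f^*=0$. Taking $f=f^*$ in (14) and using (13) gives $\pi((u\cdot y)^2)=\alpha^2\gamma_u$. This also holds if $\gamma_u=0$, since then $u\cdot y(t)=0$. Moreover, $Q_{\mathcal E}d=0$ gives $\pi(y^\top Q_{\mathcal E}y)=\beta$.

Finally, the image of $\pi$ under $A_{\mathcal L}$ is admissible, because $\mathcal Af$ is invariant along $\mathcal L$. Its weighted second moment is $\alpha^2\gamma_u+\beta$. By (5), the two minima agree. The last claim of the theorem follows from (12). ∎

### C. ON-OFF Channels

In the model of [1], the state specifies which clients are ON. The AP delivers one packet to an ON client whenever there is one. Let $X_S(t)$ indicate that some client in $S$ is ON, and let $m_S$ be its stationary mean. Let $v^2$ be the temporal variance of $X_{\mathcal N}$. Writing $y(S)=\sum_{n\in S}y_n$, the max-flow min-cut theorem gives

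$$\Lambda=\{\mu:\ \mu(S)\le m_S\text{ for all }S,\quad\mu(\mathcal N)=m_{\mathcal N}\}.$$

Call $S$ *tight* if $\mu(S)=m_S$. Choose a maximal chain $\emptyset=S_0\subsetneq\dots\subsetneq S_p=\mathcal N$ of tight sets, with *blocks* $B_i=S_i\setminus S_{i-1}$. Let $b_i$ be the temporal variance of $X_{S_i}-X_{S_{i-1}}$, and put $s_i=\sum_{n\in B_i}\sigma_n$.

**Theorem 5.** In the ON-OFF model, let $\mu\in\Lambda$.

(a) $\mathcal R^{\rm u}(\mu)=\{\sigma^2:s_i^2\ge b_i\text{ for all }i\}$. A time-homogeneous deficit policy attains each point of this set.

(b) If no nonempty proper subset is tight, then $\mathcal R(\mu)=\{\sigma^2:\sum_n\sigma_n\ge v\}$.

(c) If exactly one nonempty proper subset is tight, then $\sigma^2\in\mathcal R(\mu)$ if and only if $s_i^2\ge\alpha^2b_i$ for $i=1,2$ and (1) holds.

For positive variances, part (b) is the result of [1].

*Proof.* Since $m_S$ is submodular, unions and intersections of tight sets are tight. If $S$ is tight, then so is $S_{i-1}\cup(S\cap S_i)$. By maximality of the chain, $S$ is a union of blocks. Hence

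$$\mathcal L=\{y:y(B_i)=0\text{ for all }i\}.$$

A rule that makes $S$ tight must serve $S$ whenever $X_S=1$. Thus $\mathbf 1_{B_i}^\top\Gamma\mathbf 1_{B_i}=b_i$ and $\mathbf 1^\top\Gamma\mathbf 1=v^2$. Deliveries are deterministic given the state and action, so $\mathcal G=\{\Gamma\}$. Theorem 3 and the Cauchy–Schwarz inequality give necessity in (a). Theorem 3 and (12) give (b).

For sufficiency in (a), put $\theta_n=\sigma_n/s_i$ for $n\in B_i$. If $s_i=0$, use any probability vector on $B_i$. Define $(\Theta y)_n=\theta_ny(B_i)$, and let the deficit be $D(t)=\Theta Y(t)-Y(t)\in\mathcal L$. In slot $t$, the AP finds the first block with an ON client. Within that block, it serves an ON client with the largest $D_n(t-1)$.

Block $B_i$ then receives exactly $X_{S_i}(t)-X_{S_{i-1}}(t)$. So the increment of $\Theta Y$ over any interval has conditional mean $O(1)$.

If $D(t)\ne0$, then (2) provides a rule with mean $\mu+\eta D(t)/|D(t)|$. This rule keeps every $S_i$ tight, so it obeys the same block priorities. In each slot $\tau$, our policy makes $D(\tau-1)\cdot Z(\tau)$ at least as large as this rule would. Since $D$ moves by $O(L)$ in $L$ slots,

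$$D(t)\cdot E[Y(t+L)-Y(t)\mid H^t]\ge\eta L|D(t)|-O(|D(t)|+L^2).$$

Consequently,

$$E\big[|D(t+L)|^2\mid H^t\big]\le|D(t)|^2-2\eta L|D(t)|+O(|D(t)|+L^2).$$

Fix a large $L$. By Jensen's inequality, the $L$-step drift of $|D|$ is at most $-1$ above a fixed level. A nonnegative process that starts at zero, has bounded increments, and has such a drift has a uniformly bounded exponential moment [7]. Thus $\sup_tE|D(t)|^2<\infty$. It follows that $E[Y(T)]=O(1)$ and $E[Y_n(T)^2]/T\to\theta_n^2b_i\le\sigma_n^2$. This proves (a).

For (c), we have $\mathcal K=\{y:y(S_1)\le0,\ y(\mathcal N)=0\}$, so Theorem 4 applies with $\mathcal E=\mathbf 1^\perp$. It shows that $\sigma^2\in\mathcal R(\mu)$ exactly when

$$\sigma_n^2=\alpha^2\sigma_n'^2+(1-\alpha^2)\sigma_n''^2\quad\text{for all }n,$$

for some $\sigma',\sigma''\ge0$ whose block sums satisfy $s_i'^2\ge b_i$ and $s_1''+s_2''\ge v$. The triangle inequality in $\mathbb R^2$ then gives $s_i^2\ge\alpha^2s_i'^2+(1-\alpha^2)s_i''^2$, which implies the stated conditions. Conversely, under those conditions, take $\sigma_n'=\theta_n\sqrt{b_i}$ and $\sigma_n''=\theta_n\sqrt{(s_i^2-\alpha^2b_i)/(1-\alpha^2)}$. ∎

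**Two clients.** Suppose that two clients are each ON with probability $1/2$, independently across clients and slots. At $\mu=(1/2,1/4)$, we have $b_1=1/4$ and $b_2=v^2=3/16$. The formulas give the following values.

| Set of variance vectors | Minimum of $\sigma_1^2+\sigma_2^2$ |
|---|---|
| Outer bound of [1] | $3/32\approx0.094$ |
| Exact region $\mathcal R(\mu)$ | $\frac7{16}\alpha^2+\frac3{32}(1-\alpha^2)\approx0.336$ |
| Unbiased region $\mathcal R^{\rm u}(\mu)$ | $7/16\approx0.438$ |

At $(1/2-\delta,\,1/4+\delta)$, the minimum is $3/32$ for every small $\delta>0$. The second-order capacity region is therefore not closed, and its boundary cannot be found by taking limits from the interior.

**Idling.** Suppose that the AP may also stay idle, so that $\Lambda=\{\mu\ge0:\mu(S)\le m_S\ \forall S\}$. Let $\mu>0$, with $\mathcal N$ as the only nonempty tight set. Theorem 4 gives the exact constraint $\sum_n\sigma_n\ge\alpha v$. Thus every variance in Theorem 5(b) can be multiplied by $\alpha^2\approx0.705$ with no loss of long-run throughput. By Theorem 3, unbiased policies gain nothing from idling.

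### D. Unreliable Channels

In the model of [2], the AP schedules a fixed number of clients per slot, and a transmission for client $n$ succeeds independently with probability $p_n$. Here $\mathcal G=\{\mathrm{diag}((1-p_n)\mu_n)\}$. At relative interior means, Theorem 3 and (12) with $u_n=1/p_n$ recover the variance bound of [2]. Theorem 4 settles the relative interiors of all facets.

In the model of [3], each channel $j$ is matched to a distinct client $n$, and the transmission succeeds with probability $p_{nj}>0$. The inner bound there has strictly positive variances. It assumes that every pair is used with positive frequency and that every client is scheduled with frequency below one.

At such a mean, the frequencies on channel $j$ can be perturbed in any direction with zero sum. Hence $\mathcal K$ contains each hyperplane $\{y:\sum_ny_n/p_{nj}=0\}$. If the matrix $(p_{nj})$ has rank at least two, then $\mathcal K=\mathbb R^N$, and Theorem 3 shows that all temporal variances can be zero simultaneously. In these systems, variance constraints arise only on the boundary of $\Lambda$.

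## VII. Related Works

The closest work is that of Guo et al. [1], from which we take the problem and Definition 1. The policy in Theorem 5(a) adapts their variance-weighted-deficit policy and drift analysis by adding block priorities. Wang and Hou extended the framework to unreliable links [2]. Their multichannel policy [3] is proved optimal, under the AoI approximation, among nonsingular policies when success probabilities do not depend on the client. These works do not characterize the region at boundary means.

Several of our tools come from stochastic control. Splitting a network process into noise and a cone-valued control, and implementing the control by discrete review, follows Harrison's approach to heavy traffic [8]. Budhiraja and Ghosh [9] proved convergence of value functions for controlled networks in that regime. Condition (3) is in the spirit of the linear characterizations of stationary laws by Kurtz and Stockbridge [10]. Its operator is of the type used by Hu, Peng, and Song [11] for $G$-normal laws. In Lemma 3, the smoothing of value functions is Krylov's technique [12], and the coupling is a quantitative form of Strassen's theorem [13].

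Optimal reflection for one-sided tracking of Brownian motion goes back to work such as that of Beneš, Shepp, and Witsenhausen [14]. Ergodic problems for one-dimensional diffusions were solved by Jack and Zervos [15] and by Alvarez [16]. The scalar calculation in Section VI-B is a verification argument of this classical kind. The constant $\alpha$ arose in Shepp's work on optimal stopping [6]. Our contribution is the exact characterization of the scheduling problem and the capacity regions that follow from it.

## VIII. Conclusion

We determined the second-order capacity region at every mean vector for networks with finitely many Markov channel states, actions, and outcomes. One family of inequalities describes all attainable limit laws, and a causal policy attains each of them. For ON-OFF channels, this closes the gap between the bounds of [1]. The region is explicit at every mean for unbiased policies. For unrestricted policies, it is explicit when at most one nonempty proper subset is tight. Finding closed forms for unrestricted policies on faces of higher codimension remains open.
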